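\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\alg}[1]{\textbf{#1}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\fan}{\operatorname{fan}}

\title{Efficiency versus Delay in Online Wireless Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An online link scheduler is given $s$ transmission rounds for each round of an offline schedule; in the language of network stability, it is asked for efficiency $1/s$. How close can its average delay be to the offline optimum, on every arrival sequence?

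For each fixed non-integer $s>1$, we show that the best competitive ratio, in the worst case over interference models on $n$ links, is $\Theta(n^{1/\lfloor s\rfloor})$. The algorithm is centralized and uses unrestricted computation. The lower bound holds for randomized algorithms on a known conflict graph. With $n$ replaced by the number of simultaneous transmissions allowed to the offline schedule, the same bound is tight in the SINR model, on a line and with mean power. The speedup needed for a polylogarithmic ratio in all interference models is $\Theta(\log n/\log\log n)$. In metric SINR networks with length-monotone, sub-linear powers or with power control, a centralized polynomial-time algorithm with speedup $O(\varepsilon^{-1}\log n)$ comes within a factor $1+\varepsilon$ of the optimal delay.
\end{abstract}

\maketitle

\section{Introduction}

Packets arrive over time at the links of a wireless network and wait there until they are transmitted. Interference allows only certain sets of links to transmit together. A scheduler must pick such a set at every step, without knowing which packets will come next.

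There are two traditional ways to judge a scheduler. Offline algorithmics gives it all the requests in advance and compares it with the best schedule for those requests. Queueing theory feeds it a random stream and asks for \emph{stability}, meaning bounded expected queues. \'Asgeirsson, Halld\'orsson and Mitra \cite{AHM} set out to connect the two in the physical (SINR) model of interference. Their framework cuts time into periods and hands the arrivals of each period to a static scheduling algorithm. With it they stabilize an $\Omega(1/\log^2 n)$ fraction of the throughput region of an $n$-link network by a distributed algorithm. This fraction is called the \emph{efficiency}, and they point to constant efficiency as the missing result.

Stability, however, carries over only part of the offline standard. A stable scheduler may keep queues far longer than the traffic requires, and it promises nothing if the assumptions on the arrivals fail. The full offline standard would be a scheduler that gives up a constant fraction of the throughput and in return has nearly optimal delay on \emph{every} arrival sequence. Such schedulers exist when the allowed sets are the matchings of a graph \cite{DM}. We ask whether they exist under wireless interference and, if not, how much delay a given efficiency must cost.

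The answer is a staircase. Let the scheduler run $s$ times as fast as the offline schedule, which corresponds to efficiency $1/s$. In the worst case over interference models, its delay must exceed the optimum by a factor $\Theta(n)$ for fixed $s\in(1,2)$, by $\Theta(\sqrt n)$ for $s\in(2,3)$, by $\Theta(n^{1/3})$ for $s\in(3,4)$, and so on. The obstacle is ignorance of the future, so neither central control nor computing power removes it. Nor does geometry: at every constant efficiency the loss is polynomial already for SINR networks on a line with suitable fixed powers. The hard arrival sequences are correlated across links and time.

The matching algorithm grows out of the framework of \cite{AHM}. We run several copies of it side by side. Each copy may leave packets unscheduled at a price of its own, and sets the length of its next period by what it has just paid. The lower bound nests many time scales inside each other, and shows that each scale costs an online scheduler almost one full unit of speed.

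Sections \ref{sec:model} and \ref{sec:results} contain the model, the results and their relation to earlier work. Section \ref{sec:alg} gives the main algorithm and Section \ref{sec:lower} the lower bounds. Section \ref{sec:ext} treats polynomial-time scheduling, and uniform and linear power in the plane.

\section{Model and Preliminaries}
\label{sec:model}

\subsubsection*{Interference Models}
An \emph{interference model} on a set $L$ of $n$ links is a family of \emph{feasible} subsets of $L$ that is closed under taking subsets and contains all singletons. In the \emph{conflict graph} model, the feasible sets are the independent sets of a graph on $L$. A set of packets is feasible if its packets lie on distinct links and these links form a feasible set.

In the \emph{SINR model}, link $v$ has a sender $s_v$ and a receiver $r_v$ in a metric space, a length $\ell_v=d(s_v,r_v)$, and a power $P_v$. A set $S$ is feasible if
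\begin{equation}
\label{eq:sinr}
\frac{P_v}{\ell_v^\alpha}\ \ge\ \beta\Big(N+\sum_{u\in S\setminus\{v\}}\frac{P_u}{d(s_u,r_v)^\alpha}\Big)\qquad\text{for all } v\in S.
\end{equation}
Here $\alpha>0$ is the path-loss exponent, $\beta\ge1$ the threshold and $N\ge0$ the noise. If an arbitrary set transmits, its successful links form a feasible set, so it suffices to consider feasible transmissions.

Powers are \emph{length-monotone} and \emph{sub-linear} if $P_v$ is non-decreasing and $P_v/\ell_v^\alpha$ is non-increasing in $\ell_v$. The main examples take $P_v$ proportional to $\ell_v^{\tau\alpha}$: \emph{uniform} power ($\tau=0$), \emph{mean} power ($\tau=1/2$) and \emph{linear} power ($\tau=1$). Under \emph{power control}, a set is feasible if some powers satisfy (\ref{eq:sinr}). We write $\Delta$ for the ratio of the largest to the smallest length.

\subsubsection*{Delay and Efficiency}
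Time consists of \emph{slots} $1,2,\dots$. An \emph{input} is a finite set of packets, each arriving on some link at the start of some slot. An offline \emph{schedule} delivers in each slot one feasible set of packets that have arrived. A packet that arrives in slot $r$ and is delivered in slot $t$ has \emph{delay} $t-r+1$. The total delay equals the total queue length summed over all slots.

\begin{defn}
The \textbf{width} of a schedule is the largest number of packets it delivers in one slot. We write $\OPT_w$ for the least total delay of a schedule of width at most $w$, and $\OPT=\OPT_n$ for the unrestricted optimum.
\end{defn}

\begin{defn}
An online algorithm with \textbf{speedup} $s\ge1$ has $\lfloor st\rfloor-\lfloor s(t-1)\rfloor$ \emph{rounds} in slot $t$, and delivers one feasible set in each round. It knows the network and the arrivals so far. We write $\ALG$ for its total delay. It has \textbf{competitive ratio} $\rho$ if $\Ex(\ALG)\le\rho\cdot\OPT$ on every input.
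\end{defn}

To see the connection with stability, regard rounds as the physical time steps. The throughput region $\Lambda$ is the convex hull of the indicator vectors of feasible sets \cite{TE92}. Suppose that packets arrive by independent Bernoulli trials in each round, with rates in the interior of $\Lambda/s$, and are offered at the start of the next slot. The arrivals of the first $T$ slots then have $\Ex(\OPT)=O(T)$. Hence an algorithm with a finite competitive ratio keeps the time average of the expected queue lengths bounded. It has efficiency at least $1/s$ in the sense of \cite{AHM}.

\section{Results and related work}
\label{sec:results}

Our main results are an algorithm and two lower bounds.

\begin{theorem}
\label{thm:upper}
Let $s>1$, let $k=\lceil s\rceil-1$, and let $w\ge1$ be an integer. In every interference model there is a deterministic online algorithm with speedup $s$ such that, on every input,
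\[ \ALG\ \le\ \frac{200\,s^3}{(s-k)^2}\;w^{1/k}\cdot\OPT_w\ . \]
The algorithm is centralized, is given $w$, and need not run in polynomial time.
\end{theorem}

For the lower bounds, fix $s\ge1$ and put
\begin{equation}
\label{eq:params}
K=\lfloor s\rfloor,\qquad \delta=K+1-s,\qquad M=\text{the least power of two with } M\ge 20K^2/\delta\ .
\end{equation}
Thus $M$ is a constant when $s$ is fixed, and $M=O(s^2)$ when $s$ is an integer.

\begin{theorem}
\label{thm:graph}
For every $n$ there is a conflict graph on at most $n$ links on which every randomized online algorithm with speedup $s$ has competitive ratio at least $n^{1/K}/(2M^8)$.
\end{theorem}

\begin{theorem}
\label{thm:sinr}
Consider the SINR model on the real line, with any $\alpha>0$, $\beta\ge1$ and $N\ge0$.
\begin{enumerate}
\item[(a)] Let $0<\tau<1$. For every $w$ there is a network, with powers proportional to $\ell^{\tau\alpha}$, on which every randomized online algorithm with speedup $s$ has an input with
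\[ \Ex(\ALG)\ \ge\ \frac{w^{1/K}}{4M^4}\cdot\OPT_w\ . \]
At most $w^2$ links receive packets in this input.
\item[(b)] For fixed $s$ and every $n$ there is a network of at most $n$ links, with suitably chosen fixed powers, on which every such algorithm has competitive ratio $\Omega(n^{1/(2K)})$.
\end{enumerate}
\end{theorem}

The network in (a) has exponentially many links, most of which stay idle. They can be deleted if the algorithm learns of a link only when its first packet arrives. Part (b) counts all links, but its powers need not be length-monotone or sub-linear.

If $s$ is not an integer, then $k=K$. For fixed non-integer $s>1$, the optimal ratio over all models is therefore $\Theta(n^{1/\lfloor s\rfloor})$, and the optimal ratio to $\OPT_w$ under mean power is $\Theta(w^{1/\lfloor s\rfloor})$. For fixed integer $s\ge2$ the exponent lies between $1/s$ and $1/(s-1)$. The bounds also allow $s$ to grow.

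\begin{corollary}
\label{cor:threshold}
Speedup $\Theta(\log n/\log\log n)$ is necessary and sufficient for a competitive ratio of $(\log n)^{O(1)}$ in all interference models on $n$ links. The same holds for mean power on a line, if $n$ is a known bound on the number of links that receive packets.
\end{corollary}

\begin{proof}
We may round $s$ up to an integer, and assume $2\le s\le\log n$. Thm.~\ref{thm:upper} gives ratio $O(s^3n^{1/(s-1)})$. Thm.~\ref{thm:graph}, and Thm.~\ref{thm:sinr}(a) with $w=\lfloor\sqrt n\rfloor$, give a lower bound of $\Omega(n^{1/(2s)}/s^{16})$.
\end{proof}

Slightly more speed brings the ratio down to $1+\varepsilon$, in polynomial time.

\begin{theorem}
\label{thm:poly}
Consider the SINR model in any metric space, with fixed $\alpha$ and $\beta$, and with length-monotone, sub-linear powers or with power control. For $0<\varepsilon\le1$ there is a centralized algorithm with speedup $O(\varepsilon^{-1}\log n)$ and competitive ratio $1+\varepsilon$ that takes polynomial time per round.
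\end{theorem}

\begin{theorem}
\label{thm:uniform}
Consider uniform or linear power in the Euclidean plane, with fixed $\alpha>2$ and $\beta>1$, and with $P_v/\ell_v^\alpha\ge2\beta N$ for all links. There is a centralized algorithm, not necessarily polynomial-time, with constant speedup and competitive ratio $O(1+\log\Delta)$.
\end{theorem}

Stability in the SINR model was studied in \cite{AHM,CISS} and by Kesselheim \cite{KesPODC}, who also treats window adversaries. For stability alone, efficiencies above $1/\log n$ are known in several cases: a constant for linear power \cite{CISS,KesPODC}, and $\Omega(1/\log^*\Delta)$ for power control in the plane, through weighted capacity \cite{HTgraphs}. These works do not compare delay with the optimum for the same arrivals. Shah, Tse and Tsitsiklis \cite{STT} show that high throughput and low absolute delay are incompatible in general networks, partly for computational reasons. Irani and Leung \cite{IL} study the maximum delay on conflict graphs, without speedup.

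Analysis with speedup goes back to Kalyanasundaram and Pruhs \cite{KP}. The closest earlier work is on \emph{polytope scheduling}, in which $J$ jobs are processed at rates restricted to a packing polytope. Im, Kulkarni and Munagala \cite{IKM} obtain ratio $O(\log J)$ for total flow time with speed $O(\log J)$. They also show that deterministic algorithms that do not know the job sizes need speed $\Omega(\sqrt{\log J})$. Constant speed suffices for matroids and related polytopes \cite{IKM,CIP} and for matchings \cite{DM}.

A recent preprint \cite{Prices} obtains a constant ratio with speed logarithmic in the number of packing constraints. It also proves a lower bound, in terms of that number, on the speed needed by randomized online algorithms. We therefore do not claim as new the mere failure of constant speedup for abstract polytopes. The number of constraints can be exponential in the number of links, however, and to our knowledge the exponent $1/\lfloor s\rfloor$, the threshold of Cor.~\ref{cor:threshold} and the SINR lower bounds are new. Our construction also closes the gap in \cite{IKM} up to a factor $\log\log J$ (Cor.~\ref{cor:psp}).

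We borrow several ideas. Letting one batch determine the length of the next is due to Shmoys, Wein and Williamson \cite{SWW}. Recursive inputs with hidden choices appear in lower bounds for set cover with delay \cite{ACKT,Touitou}. Recursive embeddings of trees as SINR networks on a line appear in \cite{HTlocal}. The proof of Thm.~\ref{thm:poly} adapts the Longest Wait First rule, and the idea of charging an algorithm's delay to itself, from broadcast scheduling \cite{EP}.

\section{Main Algorithm}
\label{sec:alg}

Let $k=\lceil s\rceil-1$ and $\sigma=s/k$, so that $1<\sigma\le2$. The algorithm runs $k$ copies of the procedure \alg{Batch} and deals its rounds to them in cyclic order. Any $\theta$ consecutive slots contain at least $\lfloor s\theta\rfloor$ rounds, so each copy gets at least $\lfloor\sigma\theta\rfloor$ of them.

A \emph{partial schedule} of a packet set $R$ consists of $m\ge0$ disjoint feasible subsets of $R$. The packets in these subsets are \emph{accepted}, and the other $u$ packets are \emph{rejected}. For a parameter $\kappa\ge1$, its \emph{price} is $m+u/\kappa$.

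\begin{algorithm}
\caption{Batch($\kappa$)}
\begin{algorithmic}[1]
\STATE Let the period $C_1$ consist of the first slot, and let $\theta_1=1$
\FOR{$i=1,2,\dots$}
\STATE At the end of $C_i$, let $R_i$ be the set of all packets that arrived during $C_i$
\STATE Find a partial schedule of $R_i$ of least price $v_i=m_i+u_i/\kappa$
\STATE Let the period $C_{i+1}$ consist of the next $\theta_{i+1}=\max\{1,\lceil v_i/\sigma\rceil\}$ slots
\STATE Transmit the $m_i$ sets in this copy's rounds of $C_{i+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The last step is possible because $m_i\le\lfloor\sigma\theta_{i+1}\rfloor$. Note that a copy also waits for the packets it rejects. This limits its rate of rejection:
\begin{equation}
\label{eq:reject}
u_i\ \le\ \kappa v_i\ \le\ 2\kappa\,\theta_{i+1}\ .
\end{equation}

Copy $c\in\{0,\dots,k-1\}$ uses $\kappa_c=w^{c/k}$. Each copy plans for all packets, regardless of what the others do, and packets that have already been delivered are skipped at transmission. Since $\kappa_0=1$ and singletons are feasible, we may require copy $0$ to reject nothing. For the analysis we add an imaginary copy $k$, with $\kappa_k=w$. It rejects every packet, uses no rounds, and sets its periods by the same rule with $v_i=|R_i|/w$.

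\subsection{The lengths of the periods}

The \emph{span} of period $C_i$ is $d_i=\theta_i+\theta_{i+1}$. An accepted packet of $R_i$ has delay at most $d_i$. Put $\Gamma=\sigma/(\sigma-1)=s/(s-k)$, and call $C_i$ \emph{long} if $d_i>4\Gamma$.

\begin{lemma}
\label{lem:periods}
For each copy $c\in\{0,\dots,k\}$, we have $\ \kappa_c\sum_{C_i\text{ long}}d_i^2\le32\,\Gamma^2\,\OPT_w$.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_c$, and let $O_t$ be the set delivered in slot $t$ by an optimal schedule of width at most $w$. Then
\begin{equation}
\label{eq:price}
v_i\ \le\ \sum_t\min\{1,\ |O_t\cap R_i|/\kappa\}\ .
\end{equation}
For $c<k$, the right side is the price of accepting exactly those sets $O_t\cap R_i$ that have at least $\kappa$ packets. For $c=k$ equality holds, because $|O_t|\le w$.

Slots before $C_i$ contribute nothing to (\ref{eq:price}), and the slots of $C_i$ contribute at most $\theta_i$. Let $x_j\in[0,1]$ be the contribution of the $j$-th slot after $C_i$, and let $q_i=\sum_jx_j$. That slot delivers at least $\kappa x_j$ packets of $R_i$, each with delay at least $j$. Moreover,
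\[ q_i^2\ \le\ 2\sum_jx_j\sum_{j'\le j}x_{j'}\ \le\ 2\sum_jj\,x_j\ . \]
As the sets $R_i$ are disjoint, it follows that
\begin{equation}
\label{eq:q}
\kappa\sum_iq_i^2\ \le\ 2\,\OPT_w\ .
\end{equation}

By (\ref{eq:price}), $\theta_{i+1}\le(\theta_i+q_i)/\sigma+1$. Put $y_i=\max\{0,\theta_i-\Gamma\}$. Since $\Gamma=\Gamma/\sigma+1$, we have $y_1=0$ and $y_{i+1}\le(y_i+q_i)/\sigma$. Only finitely many $y_i$ are nonzero. The triangle inequality gives $\|y\|_2\le(\|y\|_2+\|q\|_2)/\sigma$, and hence $\|y\|_2\le\Gamma\|q\|_2$.

Finally, $d_i\le2\Gamma+y_i+y_{i+1}$, so a long period has $d_i\le2(y_i+y_{i+1})$. The squared spans of the long periods thus sum to at most $16\|y\|_2^2\le16\Gamma^2\|q\|_2^2$. Now apply (\ref{eq:q}).
\end{proof}

\subsection{The total delay}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
For a packet $p$, let $d^c(p)$ be the span of the period of copy $c$ in which $p$ arrives. Copy $0$ accepts $p$ and copy $k$ rejects it. We can therefore assign to $p$ an index $c<k$ such that copy $c$ accepts $p$ and copy $c+1$ rejects it. The delay of $p$ is then at most $d^c(p)$.

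There are at most $\OPT_w$ packets, so those with $d^c(p)\le4\Gamma$ contribute at most $4\Gamma\,\OPT_w$ in all. Fix $c$. The remaining packets of index $c$ are of two kinds.

\emph{Packets with $4\Gamma<d^c(p)\le d^{c+1}(p)$.} These are rejected from long periods of copy $c+1$. By (\ref{eq:reject}) and Lemma \ref{lem:periods}, applied to that copy, their total delay is at most
\[ \sum_{C_i\text{ long}}u_id_i\ \le\ 2\kappa_{c+1}\sum_{C_i\text{ long}}d_i^2\ \le\ 64\,\Gamma^2\,\OPT_w\ . \]

\emph{Packets with $d^c(p)>\max\{4\Gamma,d^{c+1}(p)\}$.} Fix a long period $C$ of copy $c$, with span $d$, and consider the packets of this kind that arrive in $C$. Suppose one of them arrives in period $C_i$ of copy $c+1$. Then $\theta_i+\theta_{i+1}<d$, so $C_{i+1}$ lies within the $2d$ slots starting with the first slot of $C$. These periods $C_{i+1}$ are disjoint for different $i$, so their lengths sum to at most $2d$. By (\ref{eq:reject}) there are at most $4\kappa_{c+1}d$ such packets, and each has delay at most $d$. Summing over $C$, Lemma \ref{lem:periods} for copy $c$ bounds their total delay by
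\[ 128\,\Gamma^2\,\frac{\kappa_{c+1}}{\kappa_c}\,\OPT_w\ =\ 128\,\Gamma^2\,w^{1/k}\,\OPT_w\ . \]

Summing over $c$ gives $\ALG\le200\,k\,\Gamma^2w^{1/k}\,\OPT_w$, and $k\Gamma^2\le s^3/(s-k)^2$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Let $K$, $\delta$ and $M$ be as in (\ref{eq:params}), and let $h$ be a positive multiple of $M^2$.

We allow the algorithm slightly more than in Section \ref{sec:model}. A round may have any duration, and gives that much service to each packet of one feasible set. A packet is one unit of work. The total duration of the rounds is at most $K+1$ in each slot, and at most $st$ in the first $t$ slots. An ordinary algorithm with speedup $s$ obeys these rules, with rounds of duration $1$.

\subsection{Gadgets and their composition}

The idea is to load a clique of links while urgent traffic passes nearby. The offline schedule serves one hidden link of the clique at once, alongside the urgent traffic. It can serve the others a little later, again alongside urgent traffic. The hidden link gets no such second chance, so an algorithm that guesses wrongly must serve it in rounds of its own. The urgent traffic is a faster version of the same construction.

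\begin{defn}
A \textbf{gadget} is a graph, whose vertices are divided into \emph{hubs} and \emph{ports}, together with a random \emph{scenario} of $h$ \emph{steps}. In each step the scenario \emph{activates} exactly $h$ ports. In each step outside a fixed set of at most $h/M$ steps, it also \emph{loads} a clique of $M$ hubs that were not loaded before, and marks one of them as \emph{special}. We require the following.
\begin{enumerate}
\item[(G1)] Conditioned on the ports activated and the hubs loaded in each of the steps $1,\dots,t$, the special hub of step $t$ is uniform in its clique.
\item[(G2)] The special hubs form a clique. In every step after its own, a special hub is adjacent to all but at most $h/M$ of the active ports.
\item[(G3)] Each hub loaded in a step $t$ can be assigned to a step between $t$ and $\min\{h,t+2M-1\}$, so that in every step the assigned hubs and the active ports form an independent set.
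\end{enumerate}
Conditions (G2) and (G3) must hold for every outcome of the scenario.
\end{defn}

From a gadget we build conflict graphs $G_i$ and random inputs $I_i$, where $I_i$ occupies $D_i=h^{i+1}$ slots. The graph $G_0$ is a single link, and in $I_0$ one packet arrives on it in each of $h$ slots.

The graph $G_i$ is the gadget with each port replaced by a copy of $G_{i-1}$. Links that come from different gadget vertices are adjacent exactly when those vertices are. To generate $I_i$, draw a scenario and let each step last $D_{i-1}$ slots. At the start of a step, $D_{i-1}$ packets arrive at each hub loaded in it. During the step, each active port receives its own copy of $I_{i-1}$. These copies are independent of each other and of the scenario.

\begin{lemma}
\label{lem:compose}
Let $Q=3KM^2D_K^2/h$. Every outcome of $I_K$ has a schedule of length $D_K$, width at most $(2h)^K$ and total delay at most $Q$. Every online algorithm has expected total delay at least $(h/M^4)\,Q$ on $I_K$.
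\end{lemma}

\begin{proof}
The schedule for $I_0$ delivers each packet on arrival. The schedule for $I_i$ runs, in each step, the schedules for $I_{i-1}$ on the active ports. At the same time it empties the hubs assigned to that step by (G3). At most $2M$ hubs are assigned to a step, since each loaded clique supplies at most one. So the widths satisfy $w_0=1$ and $w_i\le hw_{i-1}+2M\le2hw_{i-1}$. The worst-case total delays satisfy $Q_0=h=D_0^2/h$ and
\[ Q_i\ \le\ h^2Q_{i-1}+(hMD_{i-1})(2MD_{i-1})\ ,\qquad\text{that is,}\qquad \frac{Q_i}{D_i^2}\ \le\ \frac{Q_{i-1}}{D_{i-1}^2}+\frac{2M^2}{h}\ . \]
This proves the first statement.

For an algorithm running on $I_i$, look only at the $D_i$ slots of the input. Let $U$ be the total duration of the rounds that serve some packet of the input. Let $X$ be the unfinished work at the end of a slot, summed over these slots. The total delay is at least $X$.

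\begin{claim}
\label{claim:main}
Every online algorithm whose rounds have total duration at most $K+1$ in each slot satisfies, on $I_i$,
\[ \Ex\Big(U+\frac{M}{D_i}X\Big)\ \ge\ (i+1)\,g\,D_i\ ,\qquad\text{where } g=1-\frac{K+4}{M}\ . \]
\end{claim}

\begin{proof}
For $i=0$, the unfinished work at the end is $x=h-U$. It grows by at most $1$ per slot, so $X\ge x^2/2$. Thus
\[ U+MX/h\ \ge\ h-x+Mx^2/(2h)\ \ge\ h-h/(2M)\ \ge\ gh\ . \]

Let $i\ge1$. For a step $t$ and an active port $p$, let $U_{t,p}$ and $X_{t,p}$ be the two quantities for the copy of $I_{i-1}$ that $p$ receives in step $t$. Condition on the scenario, on all the other copies and on the algorithm's random bits. The service given to the packets of this copy is then an online algorithm for $I_{i-1}$. There are $h^2$ pairs $(t,p)$, so by induction
\begin{equation}
\label{eq:ind}
\frac1h\,\Ex\sum_{t,p}\Big(U_{t,p}+\frac{M}{D_{i-1}}X_{t,p}\Big)\ \ge\ i\,g\,D_i\ .
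\end{equation}

Let $Y$ be the total service given to special hubs after their own steps. By (G2), a round that contributes to $Y$ serves only one special hub, and serves packets in at most $h/M$ active ports. Any other round serves packets in at most $h$ active ports. Comparing the two sides round by round gives
\begin{equation}
\label{eq:U}
U\ \ge\ \frac1h\sum_{t,p}U_{t,p}+\Big(1-\frac1M\Big)Y\ .
\end{equation}

Call a special hub \emph{early} if it is loaded in the first $h-h/M$ steps. Let $Z$ be the work left on early hubs at the end of the input. This work is unfinished throughout the last $D_i/M$ slots, so
\begin{equation}
\label{eq:X}
\frac{M}{D_i}X\ \ge\ \frac1h\sum_{t,p}\frac{M}{D_{i-1}}X_{t,p}+Z\ .
\end{equation}

There are at least $h-2h/M$ early hubs, each with $D_{i-1}$ units of work. In the step in which a clique is loaded, its hubs together receive service at most $(K+1)D_{i-1}$. This service depends only on the arrivals up to that step and on the algorithm's random bits. By (G1), the special hub receives in expectation a $1/M$ share of it. All other work of an early hub is counted in $Y$ or in $Z$. Hence
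\[ \Big(1-\frac1M\Big)\Ex(Y+Z)\ \ge\ \Big(1-\frac1M\Big)\Big(1-\frac2M\Big)\Big(1-\frac{K+1}{M}\Big)D_i\ \ge\ g\,D_i\ . \]
Adding (\ref{eq:U}) and (\ref{eq:X}) and using (\ref{eq:ind}) completes the induction.
\end{proof}

We have $(K+1)(K+4)/M\le10K^2/M\le\delta/2$, so $(K+1)g\ge s+\delta/2$. On $I_K$ we also have $U\le sD_K$. Claim \ref{claim:main} therefore yields
\[ \Ex(X)\ \ge\ \frac{\delta}{2M}D_K^2\ \ge\ \frac{3K}{M^2}D_K^2\ =\ \frac{h}{M^4}\,Q\ . \qedhere \]
\end{proof}

By averaging, every randomized algorithm has a fixed outcome of $I_K$ on which $\Ex(\ALG)\ge(h/M^4)\,\OPT_w$, for all $w\ge(2h)^K$. It remains to construct gadgets.

\subsection{A gadget of linear size}

The exponent $1/K$ requires a gadget with $O(h)$ vertices when $M$ is fixed. Ports must therefore be reused in many steps, and we choose the active sets from a code.

Let $\mathbb F$ be the field with $M^2$ elements, and suppose that $h=|\mathbb F|^e$ with $e\ge1$. The ports are the $hM^2$ points of $\mathbb F^e\times\mathbb F$. Divide the steps into $b=h/M$ \emph{blocks} of $M$ steps, and index the steps of a block by $j\in\mathbb Z_M$.

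There are $hM$ triples $(r,c,j)$ with $1\le r\le b$ and $c,j\in\mathbb Z_M$, and there are $hM^2$ affine functions from $\mathbb F^e$ to $\mathbb F$. Give each triple its own affine function $f$, and put $A(r,c,j)=\{(x,f(x)):x\in\mathbb F^e\}$. Each of these sets has $h$ ports, and any two of them share at most $h/M^2$ ports.

The hubs are $v(r,c,i,j)$ for $1\le r<b$ and $c,i,j\in\mathbb Z_M$. We call $r$, $i$ and $j$ the block, row and column of the hub. For $1\le r\le b$ and $j,a,c,f\in\mathbb Z_M$, define
\begin{equation}
\label{eq:pattern}
S(r,j,a,c,f)\ =\ A(r,c,j)\ \cup\ \{v(r,c,f,j)\}\ \cup\ \{v(r-1,a,i,i+j):i\ne c\}\ ,
\end{equation}
omitting the hubs of blocks $0$ and $b$, which do not exist. Two vertices are non-adjacent exactly when some set (\ref{eq:pattern}) contains both.

The scenario draws independent uniform values $z_{-1},z_0,\dots,z_b\in\mathbb Z_M$. In step $j$ of block $r$ it activates $A(r,z_{r-1},j)$. If $r<b$, it also loads the hubs $v(r,z_{r-1},i,j)$ for $i\in\mathbb Z_M$, and marks the one in row $z_r$ as special.

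\begin{lemma}
\label{lem:code}
This is a gadget with at most $2hM^2$ vertices.
\end{lemma}

\begin{proof}
There are fewer than $bM^3=hM^2$ hubs. Within a set (\ref{eq:pattern}), the hubs of one block have distinct rows and distinct columns. In particular, every loaded set is a clique. Nothing activated or loaded up to the end of block $r$ depends on $z_r$, which gives (G1).

For (G3), assign to step $j$ of block $r$ the hubs of $S(r,j,z_{r-2},z_{r-1},z_r)$. Each special hub is then assigned to its own step, and every other loaded hub to a step of the next block.

For (G2), two special hubs of one block share a row, so they are adjacent. Hubs whose blocks differ by at least two are always adjacent. Suppose that a set (\ref{eq:pattern}) contains a special hub of block $r$ and some hub of block $r-1$. Then it has $c=z_{r-1}$, so it avoids row $z_{r-1}$ of block $r-1$, which holds the special hubs of that block. The special hubs therefore form a clique.

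Finally, let $v(r,c,i,j)$ be special, so that $i=z_r$. The ports not adjacent to it lie in the $M$ sets
\[ A(r,c,j)\qquad\text{and}\qquad A(r+1,c',j-i)\quad\text{for } c'\ne i\ . \]
None of these is the active set of a later step, because the active sets of block $r+1$ have $c'=z_r=i$. Together they contain at most $M\cdot h/M^2=h/M$ of the active ports of any later step.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:graph}]
If $n^{1/K}\le2M^8$, an input with a single packet proves the bound. Otherwise let $h$ be the largest power of $M^2$ with $2hM^2\le n^{1/K}$. Then $h>n^{1/K}/(2M^4)>M^2$. With the gadget of Lemma \ref{lem:code}, the graph $G_K$ has at most $(2hM^2)^K\le n$ links. Lemma \ref{lem:compose} gives the ratio $h/M^4$.
\end{proof}

\subsection{Gadgets in the SINR model}

For a graph $H$, let $\fan(H)$ consist of a clique $v_1,\dots,v_M$ and disjoint copies $H_1,\dots,H_M$ of $H$, with $v_i$ adjacent to all of $H_i$ and with no further edges. The \emph{join} of graphs is their disjoint union together with all edges between different parts.

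Let $q\in\{M^2,h\}$. Let $T_{q+1}$ be the graph with no vertices. For $t=q,\dots,1$, let $T_t$ be the disjoint union of $h$ new ports and $\fan(T_{t+1})$, where the new clique consists of hubs. The gadget is the join of $h/q$ copies of $T_1$.

The scenario visits these copies in turn and spends $q$ steps in each. In the $t$-th of these steps it is at some copy of $T_t$. It activates the $h$ new ports of that copy and picks a uniformly random hub of its new clique. If $t\le q-M$, it loads the clique and marks the chosen hub as special. It then moves to the copy of $T_{t+1}$ attached to the chosen hub.

\begin{lemma}
\label{lem:tree}
This is a gadget with at most $2h^2M^q$ vertices.
\end{lemma}

\begin{proof}
The graph $T_1$ has $(h+M)\sum_{t=1}^qM^{t-1}\le2hM^q$ vertices. No clique is loaded in exactly $Mh/q\le h/M$ steps. Condition (G1) is immediate. A special hub is adjacent to everything that is activated or loaded after its step, which gives (G2).

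For (G3), assign each special hub to its own step, and the other $M-1$ hubs of its clique to the next $M-1$ steps, one to each. Everything assigned to or active in a step then lies in one copy of $T_1$. Among the vertices that the scenario uses in this copy, an edge either lies inside a loaded clique or joins a special hub to a vertex used in a later step. Neither kind of edge occurs among the assigned hubs and active ports of a single step.
\end{proof}

Say that a network \emph{realizes} a graph on its links if, with $N=0$, every independent set satisfies (\ref{eq:sinr}) strictly and no two adjacent links are feasible together. Given any $N\ge0$, multiplying all powers by a large common factor then makes the feasible sets exactly the independent sets.

\begin{lemma}
\label{lem:embed}
Let $0<\tau<1$. Every graph built from graphs with at most one vertex by disjoint unions and the operation $\fan$ is realized on the line with powers $\ell^{\tau\alpha}$. If joins are also allowed, it is realized on the line with some fixed powers.
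\end{lemma}

\begin{proof}
We use induction on the construction. For a disjoint union, translate the networks far apart. The finitely many strict inequalities survive. For a join of two networks, place them in disjoint intervals, and multiply the powers of the first by a factor so large that each of its senders alone defeats each link of the second.

For $\fan(H)$, take a realization of $H$ inside an interval $[1,d]$. Let $\ell$ be large and put $\lambda=\ell^{(1+\tau)/2}$. Give $v_i$ the sender $i\lambda$, the receiver $i\lambda+\ell$ and the power $\ell^{\tau\alpha}$. Let $H_i$ be the realization of $H$ translated by $i\lambda$. Now let $\ell\to\infty$, with $H$ fixed.
\begin{itemize}
\item If $i<j$, the sender of $v_j$ is closer than the sender of $v_i$ to the receiver of $v_i$. Since $\beta\ge1$, the two links conflict.
\item The interference of $v_i$ at every receiver of $H_i$ is at least $(\ell^\tau/d)^\alpha$, which tends to infinity.
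\item For $j\ne i$, the interference of $v_j$ and $H_j$ at every receiver of $H_i$ is $O((\ell^\tau/\lambda)^\alpha)$, which tends to zero.
\item Since $M\lambda=o(\ell)$, all copies of $H$ together cause interference $O(\ell^{-\alpha})$ at the receiver of $v_i$. This is a vanishing fraction of its signal $\ell^{\tau\alpha-\alpha}$.
\end{itemize}
So for large $\ell$ the network realizes $\fan(H)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sinr}]
(a) A single packet suffices if $w^{1/K}\le4M^4$. Otherwise let $h$ be the largest multiple of $M^2$ with $2h\le w^{1/K}$, so that $h\ge w^{1/K}/4$. Use Lemma \ref{lem:tree} with $q=h$. Then $G_K$ is built without joins, and Lemma \ref{lem:embed} realizes it with the required powers. A scenario uses at most $h^2+hM$ vertices, so at most $(h^2+hM)^K\le w^2$ links receive packets. Lemma \ref{lem:compose} gives the bound.

(b) Use $q=M^2$. Then $G_K$ has at most $(2h^2M^{M^2})^K$ links, and Lemma \ref{lem:embed} realizes it with fixed powers. For fixed $s$ and large $n$ we can take $h=\Omega(n^{1/(2K)})$.
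\end{proof}

\subsection{Implications for polytope scheduling}

\begin{corollary}
\label{cor:psp}
Consider polytope scheduling with at most $J$ jobs and any number of constraints. A randomized online algorithm with competitive ratio $(\log J)^{O(1)}$ for total flow time needs speed $\Omega(\log J/\log\log J)$. This holds even if all jobs are known to have unit size and unit weight.
\end{corollary}

\begin{proof}
Round the speed up to an integer $s$, and use either gadget. The jobs are the packets of $I_K$. A rate vector is allowed if the total rates on the links lie in the throughput region of $G_K$. The work that an algorithm of speed $s$ does in one slot decomposes into rounds of total duration at most $s$, and its flow time is at least $X$. Lemma \ref{lem:compose} thus gives the ratio $h/M^4$, with at most $(2h)^KD_K\le(2h)^{2s+1}$ jobs. If $s=o(\log J/\log\log J)$, then $M=O(\log^2J)$, while $h$ can be taken larger than any fixed power of $\log J$.
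\end{proof}

\section{Extensions}
\label{sec:ext}

\subsection{A polynomial-time algorithm}

The \emph{capacity} problem asks for a largest feasible subset of a given set of links. It has polynomial-time constant-factor approximations in all metric spaces, for length-monotone, sub-linear powers \cite{HM} and for power control \cite{KesSODA,KesESA}. As noted in \cite{AHM}, such an algorithm by itself may starve links. Applying it to old packets is enough to obtain nearly optimal delay.

Let $\calA$ be a $c$-approximation algorithm for capacity. The \emph{age} in slot $t$ of a packet that arrived in slot $r$ is $t-r+1$.

\begin{algorithm}
\caption{Oldest($\calA$), one round}
\begin{algorithmic}[1]
\FOR{each $a$ that is the age of the oldest waiting packet of some link}
\STATE Let $S_a$ be the output of $\calA$ on the links that hold a packet of age at least $a$
\ENDFOR
\STATE Choose $a$ to maximize $a\,|S_a|$, and deliver the oldest packet of each link in $S_a$
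\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Thm.~\ref{thm:poly}]
Let $H_n=\sum_{i\le n}1/i$, and run \alg{Oldest} with speedup $s=\lceil(1+1/\varepsilon)\,cH_n\rceil$. Every round delivers a packet if one is waiting, so $\ALG$ is finite. Let $F_t$ be the total delay of the packets delivered in slot $t$.

Fix an optimal schedule. Call a packet \emph{overdue} at the end of slot $t$ if that schedule has delivered it and the algorithm has not. For $a\ge1$, let $n_a\le n$ be the number of overdue packets that the optimal schedule delivered in slot $t-a+1$. These packets form a feasible set, have age at least $a$, and wait throughout slot $t$. Each of the $s$ rounds of the slot therefore delivers packets of total age at least $an_a/c$. Hence $an_a\le cF_t/s$, and the number of overdue packets is
\[ \sum_{a\ge1}n_a\ =\ \sum_{i=1}^n|\{a:n_a\ge i\}|\ \le\ \sum_{i=1}^n\frac{cF_t}{s\,i}\ \le\ \frac{\varepsilon}{1+\varepsilon}\,F_t\ . \]
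A packet that the algorithm delivers $x>0$ slots later than the optimal schedule is overdue at the end of exactly $x$ slots. Summing over $t$ gives $\ALG-\OPT\le\frac{\varepsilon}{1+\varepsilon}\ALG$.
\end{proof}

\subsection{Uniform and linear power}

The \alg{MaxWeight} rule \cite{TE92} serves, in each round, a feasible set of links with the largest total queue length. For stochastic arrivals, delay bounds in terms of the chromatic number are known \cite{KLS}. We need a competitive version.

\begin{lemma}
\label{lem:mw}
If $L$ can be partitioned into $\chi$ feasible sets, then \alg{MaxWeight} with speedup $2$ has competitive ratio at most $2\chi+1$.
\end{lemma}

\begin{proof}
Let $B_v(t)$ be the queue length of link $v$ at the end of slot $t$, and let $W_t$ be the maximum of $\sum_{v\in S}B_v(t)$ over feasible $S$. Label each arrival with the queue length just after it, and each departure with the queue length just before it. Queues start and end empty, so the two kinds of labels have the same sum.

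The departures in slot $t$ have total label at least $2W_t$. Suppose that an optimal schedule delivers a packet of link $v$ in slot $t$, with delay $f$. The algorithm removes at most $2f$ packets from $v$ between that packet's arrival and the end of slot $t$. Its arrival label is thus at most $B_v(t)+2f$. Summing over the packets gives $2\sum_tW_t\le\sum_tW_t+2\,\OPT$.

Finally, $\ALG$ is the number of packets plus $\sum_{t,v}B_v(t)$. This is at most $\OPT+\chi\sum_tW_t\le(2\chi+1)\,\OPT$.
\end{proof}

No algorithm with constant speedup improves the order of this bound. Indeed, the chromatic number of $\fan(H)$ is at most $\max\{M,\chi(H)+1\}$. The network of Thm.~\ref{thm:sinr}(a) therefore has $\chi\le M+Kh$, and it forces the ratio $h/M^4$.

\begin{proof}[Proof of Thm.~\ref{thm:uniform}]
For uniform power, let $x_v=s_v$ and $\phi(u,v)=(1+|x_u-x_v|/\ell_v)^{-\alpha}$. For linear power, let $x_v=r_v$ and $\phi(u,v)=(1+|x_u-x_v|/\ell_u)^{-\alpha}$. In both cases $\phi(u,v)$ is within constant factors of the interference of $u$ at $v$, divided by the signal of $v$ and truncated at $1$. Call a set $S$ \emph{sparse} if $\sum_{u\in S\setminus\{v\}}\phi(u,v)=O(1)$ for all $v\in S$. Feasible sets are sparse.

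Conversely, a sparse set splits into $O(1)$ feasible sets, by the signal strengthening argument of \cite{HW}. Scan the links in any order, and give each link $v$ the one of $p$ colors that minimizes the sum of $\phi(u,v)$ over the earlier links $u$ of that color. Do the same in the reverse order. Within each of the $p^2$ joint classes, every link has sum $O(1/p)$. For a large constant $p$, its interference is at most $1/(2\beta)$ times its signal, and so is the noise.

Fix a small constant $\eta\le1/4$. The \emph{type} of a link with length in $[2^i,2^{i+1})$ consists of $i$ and the cells that contain its sender and its receiver in a grid of side $\eta2^i$. Since $\beta>1$, two links of one type conflict when $\eta$ is small. Call a set of types feasible if it is the set of types of a feasible set of links. This is an interference model on the types, and every schedule for the links is a schedule for it.

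Choose one link of each type with a given $i$. Each cell contains $O(1)$ of the points $x_v$ and $\alpha>2$, so these links form a sparse set. The types can thus be partitioned into $O(1+\log\Delta)$ feasible sets. We run \alg{MaxWeight} with one queue per type, and Lemma \ref{lem:mw} gives the claimed ratio.

It remains to carry out each of its rounds in $O(1)$ real rounds. Let $S$ be feasible, and replace each $u\in S$ by any link $u'$ of the same type. Then $|x_u-x_{u'}|\le\ell_u/2$, and the lengths agree within a factor $2$. We show that the new set is sparse. Fix $v\in S$.

Under uniform power, suppose first that $|x_u-x_v|\ge\ell_u$. Then
\[ |x_{u'}-x_{v'}|+\ell_v\ \ge\ (|x_u-x_v|+\ell_v)/2\ , \]
so $\phi(u',v')=O(\phi(u,v))$. Let $z$ be the longest of the remaining links $u\in S$. Each of them has $|x_u-x_z|\le2\ell_z$, and hence $\phi(u,z)\ge3^{-\alpha}$. As $S$ is sparse, there are only $O(1)$ of them, and each contributes at most $1$.

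Under linear power, let $z\in S$ minimize $|x_z-x_{v'}|$. For every $u\in S$,
\[ |x_u-x_z|\ \le\ 2|x_u-x_{v'}|\ \le\ 2|x_{u'}-x_{v'}|+\ell_u\ , \]
so $\phi(u',v')=O(\phi(u,z))$. These terms sum to $O(1)$.
\end{proof}

\subsection{Open questions}

We have not determined the exponent at integer speedups. For a constant ratio in all models, the necessary speedup lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. We do not know whether uniform power admits a ratio of $n^{o(1)}$ at constant speedup when $\Delta$ is unrestricted. Finally, our algorithms are centralized, and it would be interesting to obtain the guarantee of Thm.~\ref{thm:poly} from the carrier-sense primitive of \cite{AHM}.

\end{document}
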